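# When Is More Coherence Better? Rigidity of Relaxed Self-Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can be improved without labels by projecting it onto the models that nearly agree on equivalent prompts. The known guarantee holds for every convex measure of disagreement, and compares each projection with the baseline. We ask how the projections compare with one another: if the tolerance is tightened and the true model remains feasible, can the log loss increase?

It can, for almost every measure of disagreement. Among all jointly convex divergences that treat prompts and outputs symmetrically, the multiples of total variation are the only ones for which tightening never hurts. There is one exception: with exactly four outputs, the sup-norm also qualifies. Without symmetry, we characterize the admissible penalties as polyhedral gauges satisfying a minimum-variance condition. With three or more outputs, the damage is unbounded for every other $f$-divergence, even when the truth is exactly coherent. For classes of three or more equivalent prompts, the only admissible multi-way $f$-divergence is, up to scale, one minus the Doeblin coefficient.

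## 1 Introduction

Mohri, Schneider and Wu (2025) call a model *coherent* if it gives the same output distribution to a prompt $x$ and to an equivalent prompt $\Phi(x)$. They prove that Bregman projection onto the coherent models improves any baseline $\pi_0$. Their Section 4.5 softens the constraint to

$$\mathbb E_x\big[\mathsf D(\pi(x),\pi(\Phi(x)))\big]\le\Lambda, \tag{1}$$

where $\mathsf D$ is any jointly convex divergence. Their examples are relative entropy, its symmetrization, Jensen–Shannon, squared Hellinger, squared Euclidean distance and total variation. Each choice improves on $\pi_0$ whenever the true model $\pi^*$ satisfies (1).

This guarantee does not say how to choose $\mathsf D$ or $\Lambda$, and without labels neither can be validated. The natural rule is to use the smallest tolerance that $\pi^*$ is known to satisfy. That rule is justified if a tighter valid constraint never gives a worse model. We call such a relaxation *monotone*, and show that this requirement essentially determines $\mathsf D$.

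**Coherent References (Section 3).** We begin with an exactly coherent $\pi^*$.

- Exact coherence is always at least as good as relaxed coherence if and only if the penalty depends only on differences of output distributions (Theorem 2).
- For every $f$-divergence other than total variation, the relaxed solution can be almost perfect while the exactly coherent one is arbitrarily bad (Corollary 4).

**Staged Projection (Section 4).** We then allow any feasible $\pi^*$, as is appropriate when the invariance is approximate.

- A relaxation is monotone if and only if projecting in stages gives the same model as projecting directly (Theorem 5).
- Total variation and its multi-way extension are monotone (Theorem 7).

**Characterization and Rigidity (Section 5).** Finally, we prove the converses.

- We characterize all monotone relaxations of the form (1) for an involution (Theorem 9).
- The symmetric ones are total variation and, for four outputs, the sup-norm (Theorem 10). No smoothness, homogeneity or data-processing property is assumed.
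- For longer orbits, we prove uniqueness among multi-way $f$-divergences (Theorem 11).

### 1.1 Related Work

**Coherence and Consistency Penalties.** Our starting point is the relaxed problem of Mohri et al. (2025). They also show that a direct and a two-step projection agree. Their argument uses a linear intermediate set, as in Csiszár's (1975) transitivity of information projections. Our intermediate sets have nonempty interior, and we determine when agreement holds. Qiu et al. (2026) and Kong et al. (2026) give other accounts of label-free improvement. Penalties based on relative entropy (Xie et al., 2020), Jensen–Shannon (Hendrycks et al., 2020) and symmetrized relative entropy (Liang et al., 2021) are common in practice. Corollary 4 covers all three divergences.

**Risk Reversal.** Al-Ghattas (2026) shows that a smaller, correctly specified convex constraint can increase the risk of least squares, and gives a criterion for a fixed pair of sets in the large-noise limit. We classify the whole families of coherence constraints for which no reversal occurs at any baseline.

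**Flows and Regularization Paths.** The closest mathematical work is that of Burger et al. (2016) and Bungert et al. (2021). For a polyhedral seminorm in a fixed Hilbert geometry, their condition (MINSUB) implies that the regularization path equals the gradient flow. Our minimum-variance condition is (MINSUB) imposed in every Fisher metric, and the sufficiency proof in Theorem 9 adapts their averaging argument. Here the metric varies along the path, and we derive homogeneity and polyhedrality from monotonicity rather than assuming them. The proof of Theorem 5 adapts the uniqueness argument for Moreau's (1977) sweeping process.

**Total Variation and Its Extensions.** Total variation is the only $f$-divergence that is also an integral probability metric (Sriperumbudur et al., 2009). Lemma 3 is a variant of this fact. Makur and Singh (2024) develop the Doeblin coefficient as a multi-way analogue of total variation. We know of no earlier characterization of either quantity through monotonicity of projections.

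## 2 Preliminaries

This section fixes the setting and records the optimality conditions used throughout. We use standard facts on subdifferentials from Rockafellar (1970, §§23–25).

### 2.1 Models and penalties

Let $\mathcal X$ be a finite set of prompts with a positive distribution $P$. Let $\Delta$ be the simplex on the outputs $\{1,\dots,d\}$, with $d\ge2$. A model is a map $\pi\colon\mathcal X\to\Delta$. Baselines are *positive*, meaning that all their probabilities are nonzero. The excess log loss of $\pi$ under a reference $\pi^*$ is

$$\mathsf B(\pi^*\|\pi)=\sum_xP(x)\,\mathrm{KL}(\pi^*(x)\|\pi(x)).$$

The invariance mapping $\Phi$ is a permutation of $\mathcal X$, and $\mathcal C$ is the set of models that are constant on its orbits. An orbit is *nontrivial* if it has at least two prompts.

A *penalty* is a lower semicontinuous convex function $R$ from models to $[0,\infty]$ that is finite on positive models and vanishes exactly on $\mathcal C$. It is *orbitwise* if $R=\sum_oR_o$, where $R_o$ is a penalty on the models over the orbit $o$. A *divergence* is a penalty $\mathsf D(p,q)$ on a two-element orbit. For an involution, the left side of (1) is the orbitwise penalty $R_{\mathsf D}$ with

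$$R_o(p,q)=P(x)\,\mathsf D(p,q)+P(\Phi(x))\,\mathsf D(q,p).$$

The constrained and penalized solutions are

$$\mathrm{Proj}_\Lambda\pi_0=\operatorname*{argmin}_{R(\pi)\le\Lambda}\mathsf B(\pi\|\pi_0),\qquad \mathrm{Prox}_t\pi_0=\operatorname*{argmin}_\pi\ \mathsf B(\pi\|\pi_0)+tR(\pi).$$

Both are unique. Both are positive, since a small move from the boundary toward the uniform model lowers $\mathsf B$ and does not raise $R$. The constraint is active when $\Lambda\le R(\pi_0)$.

On each orbit, $\mathrm{Proj}_0\pi_0$ is the normalized $P$-weighted geometric mean of $\pi_0$. It is the limit of $\mathrm{Proj}_\Lambda\pi_0$ as $\Lambda\to0$ and of $\mathrm{Prox}_t\pi_0$ as $t\to\infty$, because every limit point is coherent and at least as close to $\pi_0$. The Pythagorean inequality (Csiszár, 1975) gives

$$\mathsf B(\pi^*\|\mathrm{Proj}_\Lambda\pi_0)\le\mathsf B(\pi^*\|\pi_0)\qquad\text{whenever }R(\pi^*)\le\Lambda. \tag{2}$$

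### 2.2 Dual coordinates

Let $V=\{z\in\mathbb R^d:\sum_yz(y)=0\}$, with dual space $W=\mathbb R^d/\mathbb R\mathbf 1$. Differences of models lie in $V^{\mathcal X}$ and subgradients lie in $W^{\mathcal X}$. They are paired by $\langle g,z\rangle=\sum_x\langle g(x),z(x)\rangle$. We write $\mathcal C^\perp$ for the set of $g$ with $\sum_{x\in o}g(x)=0$ on every orbit.

For $c\in\Delta$, let $\Sigma(c)=\operatorname{diag}(c)-cc^\top$, so that $\langle m,\Sigma(c)n\rangle=\operatorname{Cov}_c(m,n)$. Put $w_x=1/P(x)$. The map $\theta(\pi)=(P(x)\log\pi(x))_x$ is a diffeomorphism from the positive models onto $W^{\mathcal X}$. Its inverse has a symmetric Jacobian with blocks $w_x\Sigma(\pi(x))$. Adding $g$ to $\theta(\pi)$ gives the *tilt*

$$(\pi\oplus g)(x)\ \propto\ \pi(x)\,e^{w_xg(x)}.$$

The gradient of $\mathsf B(\pi\|\pi')$ is $\theta(\pi)-\theta(\pi')$ with respect to $\pi$, and $\pi'-\pi$ with respect to $\theta(\pi')$.

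At a positive incoherent $\pi$, the normal cone of $\{R\le R(\pi)\}$ is the closed convex cone $N(\pi)=\mathbb R_+\partial R(\pi)$. The optimality conditions are

$$\mathrm{Proj}_{R(\pi)}(\pi\oplus g)=\pi\iff g\in N(\pi), \tag{3}$$

$$\mathrm{Prox}_t(\pi\oplus tg)=\pi\iff g\in\partial R(\pi). \tag{4}$$

Condition (4) also holds at positive coherent $\pi$. By (3), $R(\pi\oplus g)\ge R(\pi)$ for $g\in N(\pi)$.

For a compact convex set $K$, we write $h_K(z)=\max_{n\in K}\langle n,z\rangle$, and $K^z$ for the exposed face on which the maximum is attained.

### 2.3 Problem formulation

**Definition 1 (Monotone penalty).** A penalty $R$ is *monotone* if, for every baseline $\pi_0$, every model $\pi^*$ and all $\Lambda\ge\Lambda'\ge R(\pi^*)$,

$$\mathsf B(\pi^*\|\mathrm{Proj}_{\Lambda'}\pi_0)\le\mathsf B(\pi^*\|\mathrm{Proj}_\Lambda\pi_0).$$

Inequality (2) is the special case $\Lambda\ge R(\pi_0)$.

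## 3 Tightening Toward a Coherent Reference

In this section, we suppose that the truth is exactly coherent and ask whether exact coherence is then the best constraint.

### 3.1 Optimality of exact coherence

**Theorem 2 (Exact versus relaxed coherence).** *For a penalty $R$, the following are equivalent.*

1. *$\mathsf B(\pi^*\|\mathrm{Proj}_0\pi_0)\le\mathsf B(\pi^*\|\mathrm{Proj}_\Lambda\pi_0)$ for all $\pi_0$, all $\Lambda$ and all $\pi^*\in\mathcal C$.*
2. *$\partial R(\pi)\subseteq\mathcal C^\perp$ at every positive $\pi$. That is, on positive models, $R$ depends only on the differences $\pi(x)-\pi(\Phi(x))$.*

*Moreover, suppose $g\in\partial R(\pi)\setminus\mathcal C^\perp$. Then the baselines $\pi_0=\pi\oplus sg$, $s\ge0$, satisfy $\mathrm{Proj}_{R(\pi)}\pi_0=\pi$, while $\mathsf B(\pi^*\|\mathrm{Proj}_0\pi_0)\to\infty$ as $s\to\infty$ for every positive $\pi^*$.*

*Proof.* Since $R$ vanishes on $\mathcal C$, its subgradients at positive coherent models lie in $\mathcal C^\perp$. So if $g\in\partial R(\pi)\setminus\mathcal C^\perp$, then $\pi$ is incoherent and (3) applies. On an orbit $o$,

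$$\mathrm{Proj}_0(\pi\oplus sg)\ \propto\ (\mathrm{Proj}_0\pi)\exp\Big(\frac s{P(o)}\sum_{x\in o}g(x)\Big). \tag{5}$$

On some orbit the exponent is nonconstant, so some probability tends to zero. This proves the last assertion, and shows that 1 implies 2.

Now assume 2, and let $\pi=\mathrm{Proj}_\Lambda\pi_0$ with $\Lambda>0$. Then $\pi_0=\pi\oplus g$ for some $g\in\mathcal C^\perp$, so $\mathrm{Proj}_0\pi_0=\mathrm{Proj}_0\pi$ by (5). Applying (2) to the baseline $\pi$ gives 1. ∎

### 3.2 Failure of $f$-divergences

A *multi-way $f$-divergence*, or $f$-dissimilarity (Györfi and Nemetz, 1978), is a penalty on an orbit of size $k$ of the form

$$\mathsf D_\phi(p_1,\dots,p_k)=\sum_y\phi(p[y]),\qquad p[y]=(p_1(y),\dots,p_k(y)),$$

where $\phi$ is convex and positively homogeneous. We call $p[y]$ the $y$th *column*. The usual $f$-divergences have $k=2$ and $\phi(a,b)=bf(a/b)$. Let $E=\{a\in\mathbb R^k:\langle a,\mathbf 1\rangle=0\}$.

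**Lemma 3.** *Let $d\ge3$. One of the following holds.*

- *On the positive orthant, $\phi=h_Q$ for a compact convex set $Q\subset E$.*
- *There are positive models $\pi$ and $\pi^*\in\mathcal C$, with $\mathsf D_\phi(\pi)$ and $\mathsf B(\pi^*\|\pi)$ arbitrarily small, such that $\partial\mathsf D_\phi(\pi)\not\subseteq\mathcal C^\perp$.*

*Proof.* We have $\phi(\mathbf 1)=0$. Put $Q=\partial\phi(\mathbf 1)$. The subgradients of $\phi$ at $u$ are its linear minorants that are tight at $u$. So each subgradient $a$ satisfies $\langle a,\mathbf 1\rangle\le0$, with equality exactly when $a\in Q$. If equality always holds, then $\phi=h_Q$.

Otherwise, choose $u\in(0,1)^k$ and $a\in\partial\phi(u)$ with $\langle a,\mathbf 1\rangle<0$. Let the first two columns of $\pi$ be $\epsilon u$ and $\epsilon(\mathbf 1-u)$, and let the others be $\frac{1-\epsilon}{d-2}\mathbf 1$. Form a subgradient column by column, using $a$ in the first. Its first column has negative sum and its third has sum zero, so it is not in $\mathcal C^\perp$. Obtain $\pi^*$ by replacing the first two columns with $\frac\epsilon2\mathbf 1$. Both quantities in the statement are $O(\epsilon)$. ∎

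**Corollary 4 (Unbounded cost of exact coherence).** *Let $d\ge3$, let $\Phi$ be an involution other than the identity, and let $\mathsf D$ be an $f$-divergence that is not a multiple of total variation. For all $\epsilon,M>0$, there are a coherent $\pi^*$, a baseline $\pi_0$ and a tolerance $\Lambda<\epsilon$ for which the projections defined by $R_{\mathsf D}$ satisfy*

$$\mathsf B(\pi^*\|\mathrm{Proj}_\Lambda\pi_0)<\epsilon,\qquad\mathsf B(\pi^*\|\mathrm{Proj}_0\pi_0)>M.$$

*Proof.* For $k=2$, the first alternative of Lemma 3 makes $Q$ a segment and $\mathsf D$ a multiple of total variation. Hence $\phi$ has a subgradient with negative sum. Since no subgradient has positive sum, the same is true of $P(x)\phi(a,b)+P(\Phi(x))\phi(b,a)$. Apply the construction of Lemma 3 on one nontrivial orbit, use uniform distributions elsewhere, and invoke Theorem 2. ∎

### 3.3 Toy example

Take two equally likely prompts and the squared Hellinger distance $\mathsf D(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. Let the baseline distributions be $(256,1,80)/337$ and $(1,256,80)/337$.

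At $\Lambda=0.1$, the projection is $p=(0.4,0.1,0.5)$ and $q=(0.1,0.4,0.5)$. Indeed, $\nabla_p\mathsf D=\frac14(1,-2,0)$ in $W$, and the first baseline distribution is proportional to $p\cdot(4,4^{-2},1)$. The second is symmetric, so (3) applies. At $\Lambda=0$, both prompts receive $(1,1,5)/7$.

Suppose output 1 is the correct answer to both prompts. The log loss falls from $\log(337/16)$ to $\log5$ under the relaxed constraint, and then rises to $\log7$ under the exact one.

## 4 Monotone Improvement and Staged Projection

We now turn Definition 1 into a geometric condition (Subsection 4.1), reduce that condition to single orbits (Subsection 4.2), and verify it for total variation (Subsection 4.3).

### 4.1 Equivalence with staged projection

**Theorem 5 (Monotonicity and staged projection).** *For a penalty $R$, the following are equivalent.*

1. *$R$ is monotone.*
2. *$\mathrm{Proj}_{\Lambda'}\circ\mathrm{Proj}_\Lambda=\mathrm{Proj}_{\Lambda'}$ for all $0\le\Lambda'\le\Lambda$.*
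3. *$N(\pi\oplus g)\subseteq N(\pi)$ for every positive incoherent $\pi$ and every $g\in N(\pi)$.*

*Proof.* By continuity at $\Lambda'=0$, statement 2 only needs to be proved for $\Lambda'>0$.

*2 implies 1.* Apply (2) to the baseline $\mathrm{Proj}_\Lambda\pi_0$.

*1 implies 2.* Fix $0<\Lambda_0<\Lambda_1$. For $\Lambda\in[\Lambda_0,\Lambda_1]$, put

$$\pi^\Lambda=\mathrm{Proj}_\Lambda\pi_0,\qquad\tilde\pi^\Lambda=\mathrm{Proj}_\Lambda\pi^{\Lambda_1}.$$

The two curves meet at $\Lambda_1$, and we must show that they coincide.

Let $\upsilon$ be the uniform model. By (2), both curves lie in $\{\pi:\mathsf B(\upsilon\|\pi)\le\mathsf B(\upsilon\|\pi_0)\}$. This is a compact convex set of positive models containing $\upsilon$. On it, $\mathsf B$ is comparable to squared distance in both the $\pi$ and the $\theta$ coordinates.

For $\Lambda'<\Lambda$, the model $\sigma=\frac{\Lambda'}\Lambda\pi^\Lambda+(1-\frac{\Lambda'}\Lambda)\upsilon$ has $R(\sigma)\le\Lambda'$. Monotonicity gives

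$$\mathsf B(\sigma\|\pi^{\Lambda'})\le\mathsf B(\sigma\|\pi^\Lambda)=O\big((\Lambda-\Lambda')^2\big).$$

So $\Lambda\mapsto\pi^\Lambda$ is Lipschitz. Next, if $R(\sigma)\le\Lambda$, then $\mathsf B(\sigma\|\pi^s)$ is nondecreasing for $s\ge\Lambda$. Write $\theta$ for $\theta(\pi^\Lambda)$. At every point of differentiability,

$$\langle\dot\theta,\pi^\Lambda-\sigma\rangle\ge0\qquad\text{for all }\sigma\text{ with }R(\sigma)\le\Lambda. \tag{6}$$

The same conclusions hold for $\tilde\pi$ and $\tilde\theta$.

Let $e(\Lambda)=\mathsf B(\pi^\Lambda\|\tilde\pi^\Lambda)$, and let $H$ be the Jacobian of $\theta\mapsto\pi$ at $\theta$. It is symmetric, $\dot\pi=H\dot\theta$, and $H(\theta-\tilde\theta)=\pi-\tilde\pi+O(e)$. Hence, almost everywhere,

$$\dot e=\langle\theta-\tilde\theta,\dot\pi\rangle+\langle\dot{\tilde\theta},\tilde\pi-\pi\rangle=\langle\dot\theta,\pi-\tilde\pi\rangle+\langle\dot{\tilde\theta},\tilde\pi-\pi\rangle+O(e).$$

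By (6), $\dot e\ge-Le$ for a constant $L$. Thus $\exp(L\Lambda)\,e(\Lambda)$ is nonnegative, nondecreasing and zero at $\Lambda_1$. It therefore vanishes on the whole interval.

*2 implies 3.* Let $\pi'=\pi\oplus g$ and $h\in N(\pi')$. For $s>0$, projecting $\pi'\oplus sh$ at level $R(\pi')$ and then at level $R(\pi)$ gives $\pi$. By 2 and (3), $g+sh\in N(\pi)$. Divide by $s$ and let $s\to\infty$.

*3 implies 2.* We may assume $0<\Lambda'<\Lambda<R(\pi_0)$. Let $\pi'=\mathrm{Proj}_\Lambda\pi_0$ and $\pi=\mathrm{Proj}_{\Lambda'}\pi'$. Then $\pi_0=\pi\oplus(g+h)$, where $g\in N(\pi)$ and $h\in N(\pi')\subseteq N(\pi)$. By (3), $\mathrm{Proj}_{\Lambda'}\pi_0=\pi$. ∎

### 4.2 Reduction to a single orbit

The constraint (1) shares one budget among all orbits. This forces an inclusion of subdifferentials, which is stronger than an inclusion of normal cones. Call an orbit penalty $R_o$ *nested* if

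$$\partial R_o(\pi\oplus tg)\subseteq\partial R_o(\pi)\qquad\text{for all positive }\pi,\ g\in\partial R_o(\pi),\ t>0.$$

By (4), this says that $\partial R_o(\pi)\subseteq\partial R_o(\mathrm{Prox}_t\pi)$ for all positive $\pi$ and all $t>0$.

**Lemma 6.** *An orbitwise penalty is monotone if every $R_o$ is nested. The converse holds when there are at least two nontrivial orbits.*

*Proof.* Since $\partial R=\prod_o\partial R_o$, the first claim follows from Theorem 5.

For the converse, let $R_1,R_2$ be the penalties of two nontrivial orbits. On all other orbits, use uniform distributions and the zero subgradient. For $j=1,2$, let $\pi_j$ be a positive incoherent point where $R_j$ is differentiable. Its gradient $g_j$ is nonzero.

By Theorem 5, every element of $\partial R_1(\pi_1\oplus tg_1)\times\partial R_2(\pi_2\oplus tg_2)$ is a multiple of $(g_1,g_2)$. Hence

$$\partial R_j(\pi_j\oplus tg_j)=\{s(t)g_j\},\qquad j=1,2,$$

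for a continuous positive function $s$ with $s(0)=1$. Either $\pi_j$ alone determines $s$, so $s$ depends on neither. Restarting from the tilted points gives

$$s\big(t+s(t)t'\big)=s(t)\,s(t'). \tag{7}$$

We claim that $s\equiv1$. Put $a(t)=\langle g_1,(\pi_1\oplus tg_1)-\pi_1\rangle$. This function is strictly increasing, and

$$a'(0)=\sum_xw_x\operatorname{Var}_{\pi_1(x)}(g_1(x)).$$

Add the same small $v\in V$ to every $\pi_1(x)$. By Theorem 2, the new point has the same gradient $g_1\in\mathcal C^\perp$. Let $\tilde a$ be the corresponding function. As a polynomial in $v$, $\tilde a'(0)$ has the nonzero quadratic part $-\sum_xw_x\langle g_1(x),v\rangle^2$. After choosing $v$ and possibly exchanging the two points, we thus have $a'(0)>\rho\,\tilde a'(0)$ for some $\rho>1$.

Gradients of convex functions are monotone operators. So $s$ is nondecreasing, and

$$\big(s(t)-s(t')\big)\big(a(t)-\tilde a(t')\big)\ge0.$$

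Taking $t'=\rho t$ shows that $s(t)=s(\rho t)$ for all small $t$. By continuity $s=1$ near zero, and by (7) $s\equiv1$.

Finally, let $\pi_1$ be any positive model on the first orbit and let $g_1\in\partial R_1(\pi_1)$. Keep $\pi_2$ as before. If $m\in\partial R_1(\pi_1\oplus tg_1)$, Theorem 5 gives $(m,g_2)\in\mathbb R_+\big(\partial R_1(\pi_1)\times\{g_2\}\big)$. Since $g_2\ne0$, it follows that $m\in\partial R_1(\pi_1)$. ∎

### 4.3 Improvement guarantees for total variation

Define

$$\mathrm{TV}_k(p_1,\dots,p_k)=1-\sum_y\min_ip_i(y).$$

This is one minus the Doeblin coefficient, and $\mathrm{TV}_2=\mathrm{TV}$ is total variation. It is also the least $\epsilon$ for which all the $p_i$ are contaminations $(1-\epsilon)c+\epsilon r_i$ of one distribution $c$.

**Theorem 7 (Tightening total variation never hurts).** *For any orbits, any prompt distribution and any constants $\kappa_o>0$, the penalty $\sum_o\kappa_o\mathrm{TV}_{|o|}$ is monotone.*

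*Proof.* By Lemma 6, it suffices to show that $\mathrm{TV}_k$ is nested. Let $T(y)=\operatorname{argmin}_ip_i(y)$. The subgradients are the arrays $-n$ in which each column $n[y]$ is a probability vector supported on $T(y)$. Tilting by $-tn$ gives $p_i'=p_ie^{-tw_in_i}/Z_i$.

Put $b_i=\mathbb E_{p_i}[n_i]\ge0$. By Jensen's inequality and the support condition,

$$e^{-tw_ib_i}\le Z_i\le1,\qquad\sum_ib_i=\sum_y\min_ip_i(y)\le1.$$

Fix $y$. Since $\sum_{i\in T(y)}n_i(y)=1$, some $i\in T(y)$ has $n_i(y)\ge b_i$. For this $i$ and every $j\notin T(y)$,

$$p_i'(y)\le p_i(y)<p_j(y)\le p_j'(y).$$

So each set $T(y)$ can only shrink under the tilt, and hence so can the subdifferential. ∎

## 5 Characterization of Monotone Relaxations

In this section, we show that Theorem 7 has very few analogues. We first prove that nested penalties are support functions. We then treat involutions (Subsections 5.2 and 5.3) and longer orbits (Subsection 5.4).

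### 5.1 Nested penalties are support functions

We identify $c\in\Delta$ with the coherent model $(c,\dots,c)$.

**Lemma 8.** *Let $R_o$ be a nested penalty on an orbit of size $k$. There is a compact convex set $K\subset\mathcal C^\perp$ such that $R_o(c+z)=h_K(z)$ for every positive $c$ and every model $c+z$. Moreover, for all $z\in V^k$, all $n\in K^z$ and all positive $c$,*

$$K^v\cap K^z\ne\emptyset,\qquad\text{where }v=\big(w_i\Sigma(c)n_i\big)_{i=1}^k. \tag{8}$$

*Proof.* Since $R_o$ vanishes on $\mathcal C$, it has the same subdifferential $K\subset\mathcal C^\perp$ at all positive coherent models. Letting $t\to\infty$ in $\partial R_o(\pi)\subseteq\partial R_o(\mathrm{Prox}_t\pi)$ gives $\partial R_o(\pi)\subseteq K$.

A common subgradient $g$ at $\pi$ and $c$ satisfies $R_o(\pi)=\langle g,\pi-c\rangle$, while every $g\in K$ satisfies $R_o(\pi)\ge\langle g,\pi-c\rangle$. This proves the formula for positive $\pi$. It extends to the boundary because a lower semicontinuous convex function is continuous along segments.

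In particular, $\partial R_o(c+z)=K^z$ when $c+z$ is positive. Now

$$(c+\epsilon^2z)\oplus\epsilon n=c+\epsilon v_\epsilon,\qquad v_\epsilon\to v\ \text{ as }\epsilon\to0.$$

Nestedness gives $K^{v_\epsilon}\subseteq K^z$. Any limit point of elements of $K^{v_\epsilon}$ lies in $K^v\cap K^z$. ∎

### 5.2 Characterization for involutions

On a two-element orbit, we identify $(n,-n)\in\mathcal C^\perp$ with $n\in W$, and write $z=p-q$. Let $\alpha,\beta$ be the two weights $w_x$, and put $\gamma=\alpha+\beta$.

Call a nonempty proper set $A$ of outputs an *upper set* of $n$ if $\min_An>\max_{A^c}n$. Let $O_A$ be the cone of all $v\in V$ that are nonnegative on $A$ and nonpositive off $A$. For a nested penalty, (8) has the following consequence:

$$\text{if $F$ is an exposed face of $K$ and $A$ is an upper set of some $n\in F$, then $h_K=h_F$ on $O_A$.} \tag{9}$$

To see this, take $v$ in the interior of $O_A$ and $\tau$ strictly between $\max_{A^c}n$ and $\min_An$. The distribution $c(y)\propto v(y)/(n(y)-\tau)$ is positive and has $\mathbb E_c[n]=\tau$. So $\Sigma(c)n$ is a positive multiple of $v$, and (8) gives $h_K(v)=h_F(v)$. Continuity extends this to all of $O_A$.

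**Theorem 9 (Characterization for involutions).** *Let $\Phi$ be an involution with at least two nontrivial orbits. An orbitwise penalty is monotone if and only if, on each nontrivial orbit,*

$$R_o(p,q)=h_K(p-q)$$

*for a polytope $K\subset W$ that contains $0$ in its interior and satisfies the following condition.*

> **(M)** *For every nonempty face $F$ of $K$ and every positive $c\in\Delta$, the minimizer of $\operatorname{Var}_c$ over the affine hull of $F$ lies in $F$.*

*Proof.* By Lemma 6, we must show that these are exactly the nested penalties. Let $m_F(c)$ be the minimizer in (M). It depends smoothly on $c$, and it is the unique point of the affine hull with $\operatorname{Cov}_c(n-n',m_F(c))=0$ for all $n,n'\in F$.

Tilting $(p,q)$ in the direction $m$ moves $z$ with velocity $Sm$, where $S=\alpha\Sigma(p)+\beta\Sigma(q)$. The law of total variance gives

$$S=\gamma\,\Sigma(c)-\frac{\alpha\beta}\gamma\,zz^\top,\qquad c=\frac{\alpha p+\beta q}\gamma. \tag{10}$$

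*Necessity.* Lemma 8 provides $K$. Since $h_K>0$ away from zero, $0$ is interior to $K$. So every exposed point $n$ is nonzero and has an upper set $A$. By (9), $h_K=\langle n,\cdot\rangle$ on $O_A$. This cone has nonempty interior, so $A$ determines $n$, and there are finitely many exposed points. A compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, §18). Hence $K$ is a polytope.

Fix $F$ and $c$. Write $F=K^z$ with $z$ small, and take $p=c+\frac\beta\gamma z$ and $q=c-\frac\alpha\gamma z$. Let $z_t$ be the difference of the two distributions in $\mathrm{Prox}_t(p,q)$. By (4),

$$z_t=z-tSm_t+O(t^2),\qquad m_t\in K^{z_t}.$$

Nestedness gives $K^{z_t}\supseteq F$. Since $K$ is a polytope, the reverse inclusion holds for small $t$. Thus $m_t\in F$, and $\langle n-n',z_t\rangle=\langle n-n',z\rangle=0$ for $n,n'\in F$. Any limit point $m\in F$ of $m_t$ as $t\to0$ satisfies $\langle n-n',Sm\rangle=0$. By (10), $\operatorname{Cov}_c(n-n',m)=0$, so $m=m_F(c)$.

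*Sufficiency.* We construct the path $t\mapsto\mathrm{Prox}_t\pi$ explicitly. Start at $\pi=(p,q)$ with $F=K^z$, and solve $\dot\theta=-m_F(c)$, where $c$ evolves with the model as in (10). The vector field is smooth, and bounded by (M), so the solution exists for all time. For $n,n'\in F$, (10) gives

$$\frac d{dt}\langle n-n',z\rangle=\frac{\alpha\beta}\gamma\,\langle m_F(c),z\rangle\,\langle n-n',z\rangle.$$

Hence $\langle n-n',z\rangle$ stays zero. So $K^z=F$ until a vertex outside $F$ also becomes a maximizer. At that time, replace $F$ by the strictly larger face $K^z$ and continue. There are finitely many replacements.

The result is a path $\pi^t$ along which the faces $K^{z_t}$ increase. By (M), every vector $m_F(c)$ used before time $t$ lies in $K^{z_t}$, and so does their time average $\bar m$. Since $\pi=\pi^t\oplus t\bar m$, (4) gives $\pi^t=\mathrm{Prox}_t\pi$. The inclusion $K^{z_0}\subseteq K^{z_t}$ is then nestedness. ∎

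### 5.3 Rigidity under symmetry

Call a divergence *symmetric* if it is unchanged by exchanging its arguments and by applying one permutation of the outputs to both.

**Theorem 10 (Rigidity of total variation).** *Let $\Phi$ be an involution with at least two nontrivial orbits, and fix any positive prompt distribution. For a symmetric divergence $\mathsf D$, the penalty $R_{\mathsf D}$ is monotone if and only if, for some $\kappa>0$, either*

- *$\mathsf D=\kappa\,\mathrm{TV}$, or*
- *$d=4$ and $\mathsf D(p,q)=\kappa\,\|p-q\|_\infty$.*

*Proof.* Suppose that $R_{\mathsf D}$ is monotone. By Theorem 9, $\mathsf D(p,q)=h_K(p-q)$. The polytope $K$ is invariant under permutations and negation, and it satisfies (9). Rescale so that $h_K(e_y-e_{y'})=1$ for all $y\ne y'$.

**1. The vertices are indicators.** Let $n$ be a vertex with $n(y)>n(y')$. Some upper set $A$ of $n$ contains $y$ but not $y'$, so $e_y-e_{y'}\in O_A$. By (9), $n(y)-n(y')=1$. Thus $n$ takes two values that differ by one. The vertices are therefore the indicators $\mathbf 1_A$ with $|A|\in J$, for a nonempty set $J\subseteq\{1,\dots,d-1\}$. Invariance under negation gives $J=d-J$.

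**2. One intermediate size forces all sizes.** Suppose that $i\in J$ with $2\le i\le d-2$, and that $i+1\notin J$. Let $T=\{1,\dots,i+1\}$. Let $z\in V$ equal $1$ on $\{1,\dots,i-1\}$, a small $\epsilon>0$ on $\{i,i+1\}$, and a negative constant off $T$. Then

$$F=K^z=\big[\mathbf 1_{T\setminus\{i\}},\ \mathbf 1_{T\setminus\{i+1\}}\big],$$

and $T$ is an upper set of the midpoint of $F$. The vector $v=e_i+e_{i+1}-2e_d$ lies in $O_T$ and has $h_F(v)=1$. But the vertex $\mathbf 1_{T\setminus\{1\}}$ shows that $h_K(v)\ge2$, which contradicts (9).

So if $J$ contains such an $i$, it contains all larger sizes up to $d-1$. Applying this to $d-i$ shows that it also contains all smaller sizes. Then $h_K(z)=\max_A\sum_{y\in A}z(y)$, which is total variation.

**3. The remaining case.** Otherwise $J=\{1,d-1\}$, the vertices are $\pm e_y$, and $h_K=\|\cdot\|_\infty$. For $d\le3$ this is total variation. For $d\ge5$, the vector $z=(1,1,-\frac2{d-2},\dots,-\frac2{d-2})$ exposes $F=[e_1,e_2]$, whose midpoint has the upper set $\{1,2\}$. The vector $v=e_1+e_2-2e_d$ has $h_F(v)=1$ and $h_K(v)=2$, which again contradicts (9).

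**4. Sufficiency.** Total variation is covered by Theorem 7. It remains to check (M) for the sup-norm with $d=4$. If two coordinates of a nonzero $z\in V$ equal $\|z\|_\infty$, the other two equal $-\|z\|_\infty$, and conversely. So, up to permutation, the proper faces other than vertices are $[e_1,-e_2]$ and $\operatorname{conv}\{e_1,e_2,-e_3,-e_4\}$.

On the edge, (M) holds because $\operatorname{Cov}_c(e_1,-e_2)=c_1c_2$ is at most both variances, $c_1(1-c_1)$ and $c_2(1-c_2)$.

On the other face, $m=(1/c_1,1/c_2,-1/c_3,-1/c_4)$ is a positive combination of the four vertices and has covariance $1$ with each. A positive multiple of $m$ therefore lies in the face and is the minimizer. ∎

The theorem excludes squared Euclidean distance and $\mathrm{TV}^2$, although both satisfy Theorem 2.

**Ordered outputs.** Permutation invariance cannot be dropped, because the Kolmogorov distance $\max_j|\sum_{y\le j}z(y)|$ also satisfies (M). Given $z\ne0$, let $j_1<\dots<j_r$ attain the maximum, with signs $\sigma_l$. These indices cut the outputs into intervals $I_0,\dots,I_r$, and maximality gives $\sigma_lz(I_{l-1})\ge0\ge\sigma_lz(I_l)$. Let $m$ equal $z(I_l)/c(I_l)$ on $I_l$. In $W$, it is a nonnegative combination of the active vertices $\sigma_l\mathbf 1_{\{1,\dots,j_l\}}$, and it has the same positive covariance with each. As above, this gives (M).

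### 5.4 Rigidity for longer orbits

Total variation has several extensions to $k\ge3$ distributions. Examples are the sum of the pairwise distances and $\sum_y\max_ip_i(y)-1$. The next result singles out one extension.

**Theorem 11 (Rigidity of the Doeblin coefficient).** *Let $d,k\ge3$, and let $\Phi$ have at least two orbits, all of size $k$. For a multi-way $f$-divergence $\mathsf D_\phi$, the penalty $\sum_oP(o)\,\mathsf D_\phi(\pi|_o)$ is monotone for every positive prompt distribution if and only if $\mathsf D_\phi=\kappa\,\mathrm{TV}_k$ for some $\kappa>0$.*

Step 3 of the proof is a classical argument for acute-angled polytopes (Coxeter, 1934; Andreev, 1970). Step 4 is a finite form of Dall'Aglio's (1972) observation on pairwise countermonotone variables.

*Proof.* Sufficiency is Theorem 7. For necessity, Lemma 6 shows that $\mathsf D_\phi$ is nested for all positive weights $w$. By Theorem 2 and Lemma 3, $\phi=h_Q$ with $Q\subset E$.

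The set $Q$ has nonempty interior in $E$. Otherwise $h_Q(u)+h_Q(-u)=0$ for some nonconstant $u$. Perturbing two columns of the uniform model by $\pm\epsilon u$ would then give an incoherent zero of $\mathsf D_\phi$.

**1. A condition on $Q$.** The set $K$ of Lemma 8 consists of the arrays with all columns in $Q$, and its exposed faces are obtained column by column. Fix $u\in\mathbb R^k$, $a\in Q^u$ and $b\in Q$. Let $z$ have columns $u,-u,0,\dots,0$, and choose $n\in K^z$ with $n[1]=a$ and $n[3]=b$.

Write $\circ$ for the coordinatewise product. In (8), the first column of $v$ is a positive multiple of $w\circ\big(a-\sum_yc_y\,n[y]\big)$. Letting $c$ concentrate on output 3 gives

$$Q^{w\circ(a-b)}\cap Q^u\ne\emptyset. \tag{11}$$

By compactness, (11) holds for all $w\ge0$.

**2. $Q$ is a polytope.** Apply (11) to an exposed point $a$ with $w=e_i$. If $a_i$ is not the minimum of the $i$th coordinate over $Q$, then it is the maximum. So there are at most $2^k$ exposed points.

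**3. Facet normals have nonpositive inner products.** Fix $w>0$ and give $E$ the inner product $\langle a,b\rangle_w=\sum_iw_ia_ib_i$. Let the facets $F,F'$ meet in a face $G$ of codimension two, and let $a$ be in the relative interior of $G$. Choose $b\in F$ and $b'\in F'$ so that $b-a$ and $b'-a$ are nonzero and orthogonal to $G$.

The functional $\langle a-b,\cdot\rangle_w$ is constant on $G$, so by (11) it is maximized over $Q$ at $a$. Hence $\langle b-a,b'-a\rangle_w\ge0$. The dihedral angle is thus at most $\pi/2$, and the outer normals satisfy $\langle\nu_F,\nu_{F'}\rangle_w\le0$.

This inequality extends to all pairs of distinct facets. Within its hyperplane, $F$ is cut out by the inequalities of its adjacent facets, and moving along $\nu_F$ preserves these inequalities. So the orthogonal projection $b+\tau\nu_F$ of any $b\in Q$ onto that hyperplane lies in $F$. Take $b$ in the relative interior of any other facet $F'$. Then $\tau>0$, and $b+\tau\nu_F\in Q$ forces $\langle\nu_F,\nu_{F'}\rangle_w\le0$.

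**4. $Q$ is one of two simplices.** Let $\lambda$ be any positive probability vector and take $w_i=1/\lambda_i$. The facet $Q^u$ has outer normal $\lambda\circ(u-\mathbb E_\lambda[u]\mathbf 1)$. So Step 3 says that $\operatorname{Cov}_\lambda(u,u')\le0$ for distinct facets $Q^u$ and $Q^{u'}$. Concentrating $\lambda$ on $\{i,j\}$ gives

$$(u_i-u_j)(u_i'-u_j')\le0.$$

Each ordered pair $(i,j)$ therefore has $u_i>u_j$ for at most one facet.

A nonconstant $u$ has at least $k-1$ such pairs. Equality holds only for $u=\pm e_i$, up to positive scaling and adding constants. There are at least $k$ facets and only $k(k-1)$ ordered pairs. So there are exactly $k$ facets, each of the form $Q^{\pm e_i}$. For $i\ne j$, the vectors $e_i$ and $-e_j$ share the pair $(i,j)$. Since $k\ge3$, all the signs agree.

Thus $Q$ is a translate of $\mp\kappa\operatorname{conv}\{e_1,\dots,e_k\}$ for some $\kappa>0$. Correspondingly, $\mathsf D_\phi$ is $\kappa\,\mathrm{TV}_k$ or $\kappa\big(\sum_y\max_ip_i(y)-1\big)$.

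**5. The second candidate is not nested.** Take $\kappa=1$, $d=3$ and equal weights $w$. For larger $d$, split the third output evenly. Let

$$p_1=(0.6,0.2,0.2),\qquad p_2=(0.2,0.6,0.2),\qquad p_j=(0.41,0.41,0.18)\quad(j\ge3).$$

The columns of a subgradient are probability vectors supported on $\operatorname{argmax}_ip_i(y)$. So every subgradient at this model has $n_3=0$. Choose $n_1=(1,0,\frac12)$ and $n_2=(0,1,\frac12)$, and tilt with $e^{tw}=4$. Then $p_1'(3)=p_2'(3)=2/15<0.18$, while the other distributions are unchanged. The tilted model has a subgradient with $n_3=(0,0,1)\ne0$, so nestedness fails. ∎

## 6 Conclusion

Every valid convex relaxation of coherence improves on the baseline, but very few keep improving as they are tightened. Under log loss, this property is equivalent to agreement between staged and direct projection. For symmetric divergences it singles out total variation, apart from one exception with four outputs. With these penalties, the smallest valid tolerance is always the best valid one, so no labels are needed to choose among valid tolerances.

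Our results concern population projections over all conditional distributions, as in the relaxed problem of Mohri et al. (2025). We have not classified monotone penalties for restricted model classes, for other losses, or beyond multi-way $f$-divergences on longer orbits.
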